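# The Gap to Capacity of Sparse Vector Coding and a Coherence Threshold at One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) sends a message by choosing $K$ columns of one $\pm1$ codebook and adding them with prescribed complex values. The usual design rule is to make the columns as incoherent as possible. We ask how close such a code can come to the capacity of the Gaussian channel, and whether that rule helps. Let $P$ be the signal-to-noise ratio and $\rho=P/(1+P)$. For long blocks and any block error rate below $1/4$, we show that the smallest gap to capacity, over all codebooks, values and decoders, is $(8+o(1))\rho^6K^{-4}$ nats. It is attained by root-of-unity values and a biased codebook whose columns have correlation $1/3$. If the coherence is limited to $\gamma<1/3$, the smallest gap is asymptotic to $\frac{\rho^4}{2}\big(\frac{1-3\gamma}{1-\gamma}\big)^2K^{-2}$. We also give a single-letter capacity formula for each $K$. Finally, we show that the $K^{-4}$ barrier comes from using all supports: taking one column from each of $K$ sections reduces the gap to at most $e^{-c\sqrt K}$.

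## I. Introduction

Sparse vector coding was introduced by Ji, Park and Shim [1] for ultra reliable and low latency communication. The message is the support of a $K$-sparse vector. Its nonzero values are fixed in advance, and the vector is spread by a binary codebook. The error analysis in [1] is governed by the largest correlation between two columns, and it leads to the recommendation of fair Bernoulli or other low-correlation codebooks.

This construction has two particular restrictions. Each transmitted symbol is a weighted sum of only $K$ signs, and any $K$ columns may be sent together. A column therefore cannot be tailored to a role, because it may meet any partners and receive different values.

Our aim is to determine what these restrictions cost in rate. The idea of our construction is to bias the signs until their fourth cumulant vanishes, and to cancel the resulting mean and skewness with the phases of the values. The main work is the converse. Since any $K$ columns may be combined, a code close to capacity must give the columns of a support almost the same bias. One bias can cancel the fourth cumulant, but then it cannot cancel the sixth.

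There is a substantial literature on related codes. Joseph and Barron [2] showed that sparse superposition codes, which take one column from each section of a Gaussian dictionary, achieve capacity. Takeishi, Kawakita and Takeuchi [3], [4] extended this to fair signs. With $K$ sections of polynomial size, their bounds certify a gap of order $K^{-1/4}$, and [5] notes that the argument does not carry over to biased signs. For long blocks, Abbe and Barron [6] obtained a gap of order $1/K$ with a sum of $K$ fair signs. The entropic Edgeworth expansion of Bobkov, Chistyakov and Götze [7] gives order $K^{-2}$ for such sums, and shows that each vanishing cumulant improves the order. Moment matching for unrestricted constellations is due to Wu and Verdú [8]. The use of weights to remove skewness appears in [9], and rotated values are used with SVC in [10].

These works analyze specified ensembles, specified summands or unrestricted constellations. We optimize over every shared binary codebook, with arbitrary dependence among its entries, and over all values. We improve the order from $K^{-2}$ to $K^{-4}$, prove that the new order and its constant are optimal, and show that incoherent codebooks cannot attain it. We know of no earlier converse of this kind. Our limits take the block length to infinity first and allow exhaustive decoding, so they make no claim about greedy decoding or a particular short length.

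Section II reviews SVC and defines the gap. Section III describes the biased scheme, and Section IV proves its optimality. Section V treats design questions, and Section VI concludes.

## II. SVC over the Gaussian Channel

Let $\mathbf C=[\mathbf c_1\cdots\mathbf c_N]\in\{\pm1\}^{m\times N}$ be the codebook, with entries $c_{ip}$, and let $\mathbf a\in\mathbb C^K$ be the vector of values. The message is a uniformly random support $\Omega=\{p_1<\dots<p_K\}\subset[N]$, and

$$\mathbf x=\sum_{k=1}^Ka_k\mathbf c_{p_k},\qquad \mathbf y=\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_m).\tag{1}$$

For example, [1] uses values proportional to $(1,j)$ for QPSK and to $(1,2,j,2j)$ for 16-QAM. The rate is $m^{-1}\ln\binom NK$. A block error occurs if the decoder does not return $\Omega$ or if $\|\mathbf x\|^2>mP$. This treatment of power violations is also used for common-codebook random access [11]. The coherence is

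$$\mu^*=\max_{p\ne q}|\mathbf c_p^T\mathbf c_q|/m.\tag{2}$$

A rate $R$ is *achievable with $(\mathbf a,\epsilon,\gamma)$* if there are codes with values $\mathbf a$, coherence at most $\gamma$ and $m\to\infty$, whose rates have lower limit at least $R$ and whose block error rates (BLER) have upper limit at most $\epsilon$. The gap is

$$\Delta_K(\epsilon,\gamma)=\ln(1+P)-\sup\{R:\ R\text{ is achievable with }(\mathbf a,\epsilon,\gamma)\text{ for some }\mathbf a\in\mathbb C^K\}.$$

The choice $\gamma=1$ places no restriction on the codebook.

We also need a one-symbol model. For $\boldsymbol\theta\in[-1,1]^K$, let $B_1,\dots,B_K$ be independent signs with means $\theta_k$, called *biases*, and variances $v_k=1-\theta_k^2$. Let $Z$ and $G$ be $\mathcal{CN}(0,1)$, independent of the signs. For nonempty $S\subset[K]$, put

$$X_S=\sum_{k\in S}a_kB_k,\qquad I_S(\boldsymbol\theta)=I(X_S;X_S+Z).$$

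The sum $X=X_{[K]}$ has mean $M=\sum a_k\theta_k$, variance $V=\sum v_k|a_k|^2$ and energy $\mathcal E(\boldsymbol\theta)=V+|M|^2$. Let $D$ be the relative entropy of $Y=(X-M+Z)/\sqrt{1+V}$ with respect to $G$. Then

$$I_{[K]}=\ln(1+V)-D.\tag{3}$$

A scalar $\theta$ in place of $\boldsymbol\theta$ means that all $K$ biases are equal. We write $\langle u_i\rangle=m^{-1}\sum_iu_i$ for an average over rows.

## III. Biased Sparse Vector Coding

### A. Encoding

We draw the entries of $\mathbf C$ independently with bias $\theta$ and variance $v=1-\theta^2$, and use

$$a_k=\sqrt{\frac{P}{Kv}}\;e^{2\pi jk/K},\qquad k=1,\dots,K.\tag{4}$$

The values sum to zero, so the bias uses no power. Their rotational symmetry also removes all odd cumulants of order less than $K$. The fourth and sixth cumulants of a sign with variance $v$ are

$$\kappa_4(v)=2v(2-3v),\qquad \kappa_6(v)=8v(2-15v+15v^2).\tag{5}$$

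We choose $\theta=1/\sqrt3$, so that $v=2/3$, $\kappa_4=0$ and $\kappa_6=-64/9$. Table I compares this choice with fair signs.

**Table I.** Two random codebooks, each used with the values (4).

| | Fair | Biased |
|---|---|---|
| Probability of $+1$ | $1/2$ | $(3+\sqrt3)/6\approx0.789$ |
| Typical column correlation | $0$ | $1/3$ |
| First non-Gaussian cumulant | fourth | sixth |
| Leading term of the gap | $\rho^4/(2K^2)$ | $8\rho^6/K^4$ |

### B. Decoding

We describe the decoder when row $i$ has a known bias vector $\boldsymbol\theta_i$. Let $f$ be the density of $Z$, and let $q_{S,\boldsymbol\theta}$ be the density of $X_S+Z$. For a candidate support $\Omega$ with codeword $\mathbf x$, put $x_{S,i}=\sum_{k\in S}a_kc_{ip_k}$ and

$$\imath_S(\Omega)=\Big\langle\ln\frac{f(y_i-x_i)}{q_{S,\boldsymbol\theta_i}(y_i-x_i+x_{S,i})}\Big\rangle.\tag{6}$$

Given a small $\eta>0$, the decoder looks for a unique $\Omega$ with $\imath_S(\Omega)\ge |S|R/K+\eta$ for every nonempty $S$. This is the usual threshold decoder for a multiple-access channel.

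## IV. Performance Analysis

We begin with two estimates for the one-symbol model. In both, $K\to\infty$ and $\mathbf a,\boldsymbol\theta$ depend on $K$. Put $b_k=a_k/\sqrt{1+P}$ and

$$\sigma_n=\sum_k|b_k|^{2n},\qquad \alpha=\sum_k\kappa_4(v_k)|b_k|^4,\qquad \beta=\sum_k\kappa_6(v_k)|b_k|^6.\tag{7}$$

**Lemma 1.** *Use the values (4) and a common bias $\theta$. If $\theta^2\to\gamma\in[0,1/3)$, then $D\sim\frac{\rho^4}{2}\big(\frac{1-3\gamma}{1-\gamma}\big)^2K^{-2}$. If $\theta^2=1/3$, then $D\sim8\rho^6K^{-4}$.*

**Lemma 2.** *Let $\mathbf a$ and $\boldsymbol\theta$ be arbitrary, subject to $V\to P$ and $D\to0$.*

*(a) If $k=k(K)$ and $v_k$ is bounded away from zero, then $a_k\to0$.*

*(b) If $v_k\le1/6$ for all $k$, then $\liminf K^2D>0$.*

*(c) If $\max_k|a_k|\to0$ and $\sigma_1$ is bounded, then*

$$\sqrt{8D}\ge|\alpha|-o(\sigma_2),\qquad \sqrt{72D}\ge|\beta|-o(\sigma_3).$$

These lemmas are proved in Appendices A and B. The following theorem is the main result.

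**Theorem 1.** *Fix $P>0$, $0\le\epsilon<1/4$ and $\gamma$, and let $\rho=P/(1+P)$. As $K\to\infty$,*

$$\Delta_K(\epsilon,\gamma)\sim\begin{cases}\dfrac{\rho^4}{2}\Big(\dfrac{1-3\gamma}{1-\gamma}\Big)^2\dfrac1{K^2},&0<\gamma<1/3,\\[3mm] \dfrac{8\rho^6}{K^4},&1/3<\gamma\le1.\end{cases}\tag{8}$$

Below $1/3$, every tightening of the coherence constraint increases the leading constant. Above $1/3$, the constraint costs nothing to leading order. The answer is the same for vanishing BLER, for the target $10^{-5}$ of [1], and for a BLER of $20\%$.

The first step of the proof is a coding lemma.

**Lemma 3.** *Let $\theta$ have a law $\pi$ on $[-1,1]$. Suppose that $\mathrm E_\pi\mathcal E(\theta)<P$ and $0<|S|R/K<\mathrm E_\pi I_S(\theta)$ for all nonempty $S$. Then $R$ is achievable with $(\mathbf a,0,1)$. If $\theta$ is constant, the codebooks can be chosen with $\mu^*\le\theta^2+3\sqrt{R/K}$.*

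*Proof.* Let $N=\lfloor e^{mR/K}\rfloor$. Draw one bias for each row independently from $\pi$, and then draw independent entries with these biases. Take $\eta$ small. By the law of large numbers, the transmitted support meets the power constraint and passes all tests with probability tending to one.

For another support $\Omega'$, let $S$ be the set of ranks whose indices lie outside $\Omega$. Condition on the biases, the columns of $\Omega$ and $\mathbf y$. The new columns are still independent, so $e^{m\imath_S(\Omega')}$ has conditional mean one. This holds even if the shared columns have changed rank. Hence $\Omega'$ passes with probability at most $e^{-m(|S|R/K+\eta)}$. There are at most $2^KN^l$ supports with $|S|=l$, so some false support passes with probability at most $K2^Ke^{-m\eta}$.

For constant $\theta$, Hoeffding's inequality shows that the coherence bound fails with probability at most $N^2e^{-9mR/(2K)}\to0$. ∎

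For the converse, we must replace an arbitrary codebook by independent signs. We use the wringing method of Dueck and Ahlswede [12], [13].

**Lemma 4.** *Let $R>0$ be achievable with $(\mathbf a,\epsilon,\gamma)$, and let $\eta>0$. Then there are $m$, $N\ge2K$ and numbers $\theta_i(p)\in[-1,1]$, for $i\in[m]$ and $p\in[N]$, with the following property. For all but a fraction $\epsilon+\eta$ of the supports, the vectors $\boldsymbol\theta_i=(\theta_i(p_1),\dots,\theta_i(p_K))$ satisfy*

$$\langle\mathcal E(\boldsymbol\theta_i)\rangle\le P+\eta,\tag{9}$$

$$\langle I_S(\boldsymbol\theta_i)\rangle\ge|S|R/K-\eta\quad\text{for all nonempty }S,\tag{10}$$

$$\langle\theta_i(p_k)^2\rangle\le\gamma+\eta\quad\text{for all }k.\tag{11}$$

*If $\epsilon=0$, then (9) and (10) also hold for some sequence of scalar biases $\theta_1,\dots,\theta_m$.*

The proof is in Appendix C. Call a support *good* if it satisfies (9)–(11). For a given support, write $M_i,V_i,D_i$ for the one-symbol quantities at $\boldsymbol\theta_i$.

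Lemma 4 allows the $K$ biases in a row to differ. The next lemma limits this freedom, and it is here that the use of all supports matters.

**Lemma 5.** *Suppose that $N\ge2K$, that more than $3/4$ of the supports are good, and that every good support has $\langle|M_i|^2\rangle\le\zeta^2$. Then for some good support, the spreads $\omega_i=\max_{k,l}|\theta_i(p_k)-\theta_i(p_l)|$ satisfy*

$$\langle\omega_i^2\rangle^{1/2}\le\frac{4K\zeta}{\min_k|a_k|}.$$

*Proof.* By averaging, there are indices $w_1<\dots<w_{2K}$ such that more than $3/4$ of their $K$-subsets are good. Fix $l<2K$. The subsets containing exactly one of $w_l,w_{l+1}$ form a fraction $K/(2K-1)>1/2$ of these $K$-subsets. Exchanging $w_l$ and $w_{l+1}$ splits them into disjoint pairs. There are more pairs than bad subsets, so both members of some pair are good.

The exchange changes no rank. The means of the two supports in row $i$ therefore differ by $a_k(\theta_i(w_l)-\theta_i(w_{l+1}))$, where $k$ is the rank of the exchanged index. It follows that

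$$\big\langle(\theta_i(w_l)-\theta_i(w_{l+1}))^2\big\rangle^{1/2}\le2\zeta/\min_k|a_k|.$$

For any good support inside $\{w_1,\dots,w_{2K}\}$, we have $\omega_i\le\sum_l|\theta_i(w_l)-\theta_i(w_{l+1})|$. Minkowski's inequality finishes the proof. ∎

We now combine the lemmas.

*Proof of Theorem 1.*

**Achievability.** Use (4) and a common bias. The chain rule and the independence of the signs give

$$I_S=I(B_S;X+Z\mid B_{S^c})\ge\sum_{k\in S}I(B_k;X+Z\mid B_1,\dots,B_{k-1}).$$

A cyclic shift of $S$ rotates $X_S$ and leaves $I_S$ unchanged. Averaging over the shifts gives

$$I_S\ge\frac{|S|}{K}I_{[K]}.\tag{12}$$

Shrink the values slightly to make the power inequality strict. By continuity, (3) and Lemma 3, every rate below $\ln(1+P)-D$ is achievable. For large $K$, take $\theta^2=\gamma-3\sqrt{\ln(1+P)/K}$ if $\gamma<1/3$, and $\theta^2=1/3$ if $\gamma>1/3$. The coherence constraint is met, and Lemma 1 gives the upper bounds in (8).

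**Converse: common part.** For each $K$, let $R$ be achievable with some $\mathbf a$. Apply Lemma 4 with $\eta=K^{-5}$, and put $\delta=\ln(1+P)-R+2\eta$. It suffices to bound $\delta$ from below along subsequences on which it is at most twice the right side of (8). Define

$$\psi(V)=\ln(1+P)+\frac{V-P}{1+P}-\ln(1+V).$$

This function is convex and nonnegative, and it vanishes only at $V=P$. By (3), (9) and (10), every good support satisfies

$$\Big\langle\frac{|M_i|^2}{1+P}+\psi(V_i)+D_i\Big\rangle\le\delta.\tag{13}$$

For such a support, call row $i$ *regular* if $\psi(V_i)+D_i\le\sqrt\delta$. All but a fraction $\sqrt\delta$ of the rows are regular. On these rows, $V_i\to P$ and $D_i\to0$ uniformly. The estimates of Lemma 2 are also uniform on them, since the lemma can be applied to the worst regular row for each $K$.

**Converse for $\gamma<1/3$.** Fix a good support. Put $v_{ik}=1-\theta_i(p_k)^2$ and $\bar v_k=\langle v_{ik}\rangle$. By (11), $\bar v_k\ge1-\gamma-\eta>2/3$ for large $K$. Since

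$$\sum_k\bar v_k|a_k|^2=\langle V_i\rangle\le P+\eta,$$

both $\sigma_1$ and all the $V_i$ are bounded. In particular, $\langle V_i\rangle\to P$.

Let $k$ maximize $|a_k|$. We have $v_{ik}\ge1/3$ in at least half of the rows, and hence in a regular row. Lemma 2(a) gives $\max_k|a_k|\to0$.

Let $\alpha_i$ be the quantity $\alpha$ in row $i$, so that $|\alpha_i|\le2\sigma_2$. By (13), Jensen's inequality and Lemma 2(c),

$$\sqrt{8\delta}\ge-\langle\alpha_i\rangle-o(\sigma_2).$$

Put $\Sigma=\sum_k(\bar v_k|b_k|^2)^2$. The function $\kappa_4$ is concave, so

$$-\langle\alpha_i\rangle\ge\sum_k\Big(6-\frac4{\bar v_k}\Big)(\bar v_k|b_k|^2)^2\ge\Big(6-\frac4{1-\gamma-\eta}\Big)\Sigma.$$

We have $\Sigma\ge4\sigma_2/9$, so the error term is $o(\Sigma)$. The Cauchy–Schwarz inequality gives $\Sigma\ge(\rho^2-o(1))/K$. Therefore

$$\sqrt{8\delta}\ge(1-o(1))\,\frac{2(1-3\gamma)}{1-\gamma}\,\frac{\rho^2}K,$$

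which is the first case of (8).

**Converse for $\gamma>1/3$.** Now $\delta=O(K^{-4})$. Since $I_{\{k\}}\le\ln(1+|a_k|^2)\le|a_k|^2$, condition (10) gives $\min_k|a_k|^2\ge c/K$ for a constant $c>0$.

For large $K$ we have $\epsilon+\eta<1/4$. By (13), Lemma 5 applies with $\zeta^2=(1+P)\delta$. It yields a good support with $\langle\omega_i^2\rangle=O(1/K)$. A fraction $1-o(1)$ of its rows are regular and have $\omega_i\le K^{-1/4}$. By (13), one of these rows has

$$D\le(1+o(1))\delta.$$

We work in that row. After passing to a further subsequence, all its variances $v_k$ converge uniformly to one number $v$. Lemma 2(b) excludes $v=0$. Hence $\sigma_1\to\rho/v$, and $\max_k|a_k|\to0$ by Lemma 2(a). The power mean inequality gives

$$\sigma_2\ge\sigma_1^2/K,\qquad\sigma_3\ge\sigma_1^3/K^2.$$

The first bound in Lemma 2(c) reads $(|\kappa_4(v)|-o(1))\sigma_2\le O(K^{-2})$. Thus $\kappa_4(v)=0$, that is, $v=2/3$. The second bound then gives

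$$\sqrt{72D}\ge\Big(\frac{64}9-o(1)\Big)\Big(\frac{3\rho}2\Big)^3\frac1{K^2}=(24-o(1))\frac{\rho^3}{K^2}.$$

Hence $\delta\ge(8-o(1))\rho^6K^{-4}$. ∎

The same lemmas determine the capacity for a given sparsity and given values.

**Theorem 2.** *Suppose that $\min\{\sum|a_k|^2,|\sum a_k|^2\}<P$. The supremum of the rates achievable with $(\mathbf a,0,1)$ is*

$$\max_\pi\ \min_{\emptyset\ne S\subset[K]}\ \frac K{|S|}\,\mathrm E_\pi I_S(\theta),\tag{14}$$

*where $\pi$ ranges over the laws on $[-1,1]$ with $\mathrm E_\pi\big[(1-\theta^2)\sum|a_k|^2+\theta^2|\sum a_k|^2\big]\le P$.*

*Proof.* The expression in brackets is $\mathcal E(\theta)$. Mixing $\pi$ with a small mass at $0$ or $1$ makes the power inequality strict, so Lemma 3 gives achievability. For the converse, take the empirical law of the scalar biases in Lemma 4 and let $\eta\to0$. The laws on $[-1,1]$ form a weakly compact set, and $\mathcal E$ and $I_S$ are continuous in $\theta$. A limit law is therefore feasible and gives a value of at least $R$ in (14). ∎

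## V. Design Issues

### A. Codebook Design

The correlation $1/3$ comes from the common component $\theta\mathbf 1$ of the columns. Since the values (4) sum to zero, this component is never transmitted. The receiver may subtract it and work with the nearly orthogonal columns $\mathbf c_p-\theta\mathbf 1$. Theorem 1 is thus compatible with coherence-based recovery guarantees, provided that coherence is measured after centering. Minimizing the coherence of the $\pm1$ matrix itself excludes the best codebooks.

### B. High-order Modulation

Consider the 16-QAM values $A(1,2,j,2j)$ of [1], with $A>0$ and $10A^2<P$. Let $I_{\rm b}(A)=I(B;AB+Z)$ for a fair sign $B$. We claim that (14) equals $4I_{\rm b}(A)$.

The set $S=\{1\}$ gives the upper bound, because a fair sign is the best input to this binary channel. For the lower bound, take $\theta=0$. The real and imaginary parts decouple, and $I_{\{2\}}\ge I_{\{1\}}=I_{\rm b}(A)$. It remains to show that $I_{\{1,2\}}\ge2I_{\rm b}(A)$.

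Let $U=A(B_1+2B_2)+\Re Z$. Since $2+B_1B_2\ge1$, bounding conditional entropy by a cross entropy gives

$$H(B_2\mid U)\le\mathrm E\ln(1+e^{-4AB_2U})\le\mathrm E\ln(1+e^{-4A(A+\Re Z)})=\ln2-I_{\rm b}(A).$$

Thus $I_{\{1,2\}}=I(B_2;U)+I_{\rm b}(A)\ge2I_{\rm b}(A)$, which proves the claim.

At low SNR, with $10A^2$ close to $P$, this capacity is asymptotic to $0.4P$. The mapping therefore loses $10\log_{10}2.5\approx4$ dB, whatever codebook and decoder are used.

### C. Sectioned Supports

Split the columns into $K$ consecutive sections of equal size. As in [2], allow only the supports with one index in each section. Since $(N/K)^K\ge e^{-K}\binom NK$, this gives up at most $K$ nats per block, which does not affect the asymptotic rate. Nevertheless, it removes the barrier of Theorem 1.

**Theorem 3.** *There is $c=c(P)>0$ such that, for all large $K$ divisible by four, sectioned codes with $\pm1$ entries achieve the rate $\ln(1+P)-e^{-c\sqrt K}$ with vanishing BLER.*

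*Proof.* We combine the Bernoulli decomposition of the discrete Gaussian [14] with lattice Gaussian shaping [15]. Let $K=4n$ and $\lambda=n^{-1/2}$. For $l\ge1$, let $H_l,H_l'$ be independent $\{0,1\}$ variables whose odds of being $1$ are $e^{-\lambda(l-1/2)}$. Put $W_n=\sum_{l\le n}(H_l-H_l')$. The Jacobi triple product states that

$$\prod_{l\ge1}(1-q^l)(1+q^{l-1/2}u)(1+q^{l-1/2}u^{-1})=\sum_{w\in\mathbb Z}q^{w^2/2}u^w.$$

Taking $q=e^{-\lambda}$ shows that $\Pr(W_\infty=w)\propto e^{-\lambda w^2/2}$.

For $P'\in[P/2,P]$, let $d^2=\lambda P'/2$. Give the value $d/2$ to each of the $2n$ signs $2H_l-1$ and $1-2H_l'$, $l\le n$. Their weighted sum is $dW_n$. Give the value $jd/2$ to an independent copy of these signs.

Below, $e_n$ denotes any term that is $O(e^{-c_1\sqrt n})$ uniformly in $P'$, for a suitable $c_1=c_1(P)>0$. The terms with $l>n$ all vanish with probability $1-e_n$. By independence,

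$$\Pr(W_n=w)\le(1+e_n)\Pr(W_\infty=w),\qquad \operatorname{Var}W_n=\operatorname{Var}W_\infty-e_n.$$

The density of $dW_\infty+\Re Z$ is a ratio of two sums over $w\in\mathbb Z$ of Gaussian functions of $w$. Their variances are $1/(\lambda(1+P'))$ and $1/\lambda$. By Poisson summation, each sum equals its integral times $1+e_n$, uniformly in the center. Poisson summation also gives $\operatorname{Var}W_\infty=1/\lambda+e_n$.

Thus $\mathrm E|X|^2=P'+e_n$, and the density of $X+Z$ is at most $1+e_n$ times the density of $\mathcal{CN}(0,1+P')$. It follows that $I_{[K]}\ge\ln(1+P')-e_n$. Choose $P'=P-e^{-c_1\sqrt n/2}$, so that the power inequality is strict for large $n$.

In each row, assign the $2n$ biases to the real sections by a uniformly random permutation, and do the same independently for the imaginary sections. The averaged quantities $I_S$ are invariant under a group acting transitively on $[K]$. Averaging over this group proves (12) as before. Each section keeps its rank, so the proof of Lemma 3 applies with these bias vectors and gives the stated rate. ∎

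## VI. Conclusion

We have determined the leading term of the gap to capacity of SVC with a binary codebook. It is $8\rho^6K^{-4}$ for the best codebook, and it is of order $K^{-2}$ under any fixed coherence limit in $(0,1/3)$. The obstruction is that columns which can be exchanged must have nearly the same bias. Sections remove this constraint and allow a gap smaller than every power of $1/K$. We have not determined the behavior at coherence exactly $1/3$, the largest BLER for which the $K^{-4}$ law holds, or the optimal gap with sections. Whether biasing helps greedy decoders at short lengths also remains open.

## Appendix A: Proof of Lemma 1

Let $1+\xi$ be the density of $Y$ relative to that of $G$. It is bounded for each $K$, because $Y$ is a finite mixture of Gaussians of variance $1-\rho<1$. The Segal–Bargmann transform [16],

$$\xi\mapsto\mathrm E\big[\xi(G)e^{t\bar G+uG-tu}\big],\qquad(t,u)\in\mathbb C^2,$$

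is an isometry from $L^2(G)$ into $L^2(\mathbb C^2,\pi^{-2}e^{-r^2})$, where $r^2=|t|^2+|u|^2$. In the latter space, the functions $(tu)^n$ are orthogonal and have norms $n!$.

The transform of our $\xi$ is $F-1$, where $F=\mathrm Ee^{t\bar Y+uY-tu}$. Put $w_k=t\bar b_k+ub_k$. For $K\ge3$, the values (4) give $v\sum w_k^2=2\rho tu$ and $v\sum|w_k|^2=\rho r^2$. Therefore

$$F=\prod_kg(w_k),\qquad g(w)=e^{-vw^2/2}\,\mathrm Ee^{w(B_1-\theta)}.$$

Hoeffding's lemma gives $|\mathrm Ee^{w(B_1-\theta)}|\le e^{(\Re w)^2/2}$. For large $K$ we have $v\ge1/2$, so $|g(w)|\le e^{v|w|^2/2}$. Hence

$$|F|^2\le e^{\rho r^2}.\tag{A.1}$$

On $r\le\ln K$ we have $|w_k|=O(K^{-1/2}\ln K)$, so we may expand $\ln g$ in cumulants. For $n\le7<K$, the sum $\sum_kw_k^n$ vanishes if $n$ is odd, and equals $\binom n{n/2}(tu)^{n/2}\sigma_{n/2}$ if $n$ is even. Thus

$$\ln F=\frac\alpha4(tu)^2+\frac\beta{36}(tu)^3+O(K^{-3}\ln^8K),\tag{A.2}$$

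where $\alpha=(4/v-6)\rho^2/K$ and $\beta=\kappa_6(v)v^{-3}\rho^3/K^2$.

Put $\tau^2=\alpha^2/4+\beta^2/36$. In the first case of the lemma, $\alpha$ has order $K^{-1}$. In the second, $\alpha=0$ and $\beta=-24\rho^3/K^2$. By (A.1) and $\rho<1$, the region $r>\ln K$ contributes less than any power of $1/K$ to the norm below. In both cases, exponentiating (A.2) gives

$$\Big\|F-1-\frac\alpha4(tu)^2-\frac\beta{36}(tu)^3\Big\|=o(\tau).$$

Thus $(F-1)/\tau$ converges to $-(tu)^2/2$ or to $-(tu)^3/6$. By the isometry, $\xi/\tau$ converges in $L^2(G)$ to a function of norm one.

Finally, $D=\mathrm E[(1+\xi)\ln(1+\xi)-\xi]$, with $\xi$ evaluated at $G$. The integrand lies between $0$ and $\xi^2$, and it is asymptotic to $\xi^2/2$ as $\xi\to0$. The variables $\xi^2/\tau^2$ are uniformly integrable, and $\xi\to0$ in probability. Hence $D\sim\tau^2/2=\alpha^2/8+\beta^2/72$, which gives both claims. ∎

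## Appendix B: Proof of Lemma 2

In this proof we use $b_k=a_k/\sqrt{1+V}$. This changes each quantity in (7) by a factor $1+o(1)$. We then have $\sum v_k|b_k|^2=V/(1+V)<1$, and this sum tends to $\rho$.

**Part (a).** Suppose the claim fails. Along a subsequence, $b_k(B_k-\theta_k)$ converges in law to a nondegenerate two-point variable. The rest of $Y$ is independent of this term and has variance at most one, so it converges along a further subsequence. By Pinsker's inequality, $Y\to G$ in law. Project onto the limiting direction of $b_k$. This contradicts Cramér's theorem [17], which states that independent summands of a Gaussian variable are Gaussian.

**A common estimate.** Let $\varphi(t)=\mathrm Ee^{2j\Re(\bar tY)}$. Pinsker's inequality gives $|\varphi(t)-e^{-|t|^2}|\le\sqrt{2D}$. The average of $\varphi$ over the circle $|t|=s$ is $\mathrm EJ_0(2s|Y|)$, where $J_0$ is the Bessel function. Let $L(s)$ be the average of $\ln|\varphi(t)|+s^2$ over that circle. For fixed $s$, expanding the logarithm gives

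$$L(s)=O(\sqrt D),\qquad \mathrm EJ_0(2s|Y|)=e^{-s^2}(1+L(s))+O(D).\tag{B.1}$$

Since $|\mathrm Ee^{jxB_k}|^2=1-v_k\sin^2x$, we also have

$$L(s)=\sum_k\frac1{2\pi}\int_0^{2\pi}\ell(v_k,2s|b_k|\cos\phi)\,d\phi,\qquad \ell(v,x)=\tfrac12\ln(1-v\sin^2x)+\tfrac12vx^2.\tag{B.2}$$

**Part (b).** We use $\ln(1-w)\ge-w-w^2$ for $0\le w\le1/2$. We also use $\sin^4x\le3(x^2-\sin^2x)$, which follows from the power series of $\arcsin^2$. For $v\le1/6$, these give

$$\ell(v,x)\ge\tfrac v4(x^2-\sin^2x)\ge cv\min(x^2,x^4)$$

with an absolute constant $c>0$. Since $v_k\le1$ and $v_k|b_k|^2\le1$, it follows that

$$L(1)\ge c'\sum_k(v_k|b_k|^2)^2\ge c'(\rho^2-o(1))/K$$

for some $c'>0$. The claim now follows from (B.1).

**Part (c).** Uniformly for $v\in[0,1]$ and $|x|\le1$,

$$\ell(v,x)=\frac{\kappa_4(v)}{24}x^4-\frac{\kappa_6(v)}{720}x^6+O(x^8).$$

Substituting in (B.2), we obtain for fixed $s$

$$L(s)=\frac\alpha4s^4-\frac\beta{36}s^6+O(\sigma_4).\tag{B.3}$$

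The hypotheses give $\sigma_2\to0$ and $\sigma_{n+1}=o(\sigma_n)$. Also, $\alpha=O(\sigma_2)$ and $\beta=O(\sigma_3)$.

Let $\sigma=\sigma_2$ for the first inequality and $\sigma=\sigma_3$ for the second. Suppose that the inequality fails by a fixed multiple of $\sigma$ along a subsequence. Then $D=O(\sigma^2)$, so $L(1)=O(\sigma)$. By (B.3), both $\alpha/\sigma$ and $\beta/\sigma$ are bounded. Pass to a subsequence on which they converge to $\alpha_*$ and $\beta_*$.

Let $\Lambda_n(y)$ be the $n$-th Laguerre polynomial evaluated at $|y|^2$. These functions are orthonormal in $L^2(G)$, and their generating function is

$$J_0(2s|y|)=e^{-s^2}\sum_{n\ge0}\Lambda_n(y)\frac{s^{2n}}{n!}.\tag{B.4}$$

Put $h=\frac{\alpha_*}2\Lambda_2-\frac{\beta_*}6\Lambda_3$. Let $g$ be a finite real linear combination of the bounded functions $J_0(2s|y|)$. By (B.1), (B.3) and (B.4),

$$\frac{\mathrm Eg(Y)-\mathrm Eg(G)}\sigma\to\mathrm E[g(G)h(G)].$$

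The variational inequality $D\ge\sigma\mathrm Eg(Y)-\ln\mathrm Ee^{\sigma g(G)}$ therefore gives

$$\liminf D/\sigma^2\ge\mathrm E[g(G)h(G)]-\tfrac12\operatorname{Var}g(G).$$

By (B.4), a function orthogonal to all such $g$ is orthogonal to every $\Lambda_n$. Hence $h$ lies in their $L^2$ closure. Letting $g\to h$, we obtain

$$\liminf D/\sigma^2\ge\tfrac12\mathrm Eh(G)^2=\alpha_*^2/8+\beta_*^2/72.$$

This contradicts the assumed failure. ∎

## Appendix C: Proof of Lemma 4

Consider a sequence of codes achieving $R$. Constants in this appendix may depend on $K$ and $\mathbf a$.

**Partitioning the columns.** We use the conditioning form of wringing found in [18]. Let $Q$ be uniform on $[N]$, let $U_i=c_{iQ}$, and fix an integer $T$. For any rows $i,i_1,\dots,i_T$, the chain rule gives

$$\sum_{t=1}^TI(U_i;U_{i_t}\mid U_{i_1},\dots,U_{i_{t-1}})\le\ln2.$$

Average over independent uniform choices of these rows. We find a list of fewer than $T$ rows such that, if $\Gamma(p)$ denotes the entries of column $p$ in those rows, then

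$$\frac1{m^2}\sum_{i,i'}I(U_i;U_{i'}\mid\Gamma(Q))\le\frac{\ln2}T.\tag{C.1}$$

The map $\Gamma$ divides the columns into at most $2^T$ classes. Define $\theta_i(p)$ as the mean of row $i$ over the class of $p$.

A class of size $n$ has $\langle\theta_i(p)^2\rangle\le\gamma+1/n$, by (2). The classes with $n<1/\eta$ contain at most $2^T/\eta$ columns in total. Since $N\to\infty$, condition (11) fails for a vanishing fraction of the supports.

**Concentration.** For the moment, replace $(p_1,\dots,p_K)$ by independent uniform indices $(Q_1,\dots,Q_K)$. Put $\boldsymbol\Gamma=(\Gamma(Q_k))_k$ and $\mathbf U_i=(c_{iQ_k})_k$. Given $\boldsymbol\Gamma$, the vector $\mathbf U_i$ consists of independent signs with biases $\boldsymbol\theta_i$. Moreover,

$$I(\mathbf U_i;\mathbf U_{i'}\mid\boldsymbol\Gamma)=K\,I(U_i;U_{i'}\mid\Gamma(Q)).$$

Let $g_i=g_i(\boldsymbol\Gamma,\mathbf U_i)$ be real functions with $|g_i|\le c$. Bound each conditional covariance by Pinsker's inequality, and then use Jensen's inequality and (C.1). This gives

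$$\mathrm E\Big[\big\langle g_i-\mathrm E[g_i\mid\boldsymbol\Gamma]\big\rangle^2\Big]\le c^2\sqrt{2K\ln2/T}.\tag{C.2}$$

We apply (C.2) first to $g_i=|x_i|^2$, whose conditional mean is $\mathcal E(\boldsymbol\theta_i)$.

Next consider $\imath_S$ in (6), evaluated at the transmitted indices. The density $q_{S,\boldsymbol\theta}$ is a mixture of bounded shifts of $f$, so the $i$-th summand is $O(1+|z_i|)$. The noise therefore contributes $O(1/m)$ to the variance of $\imath_S$. The noise average of the $i$-th summand is a bounded function of $(\boldsymbol\Gamma,\mathbf U_i)$ with conditional mean $I_S(\boldsymbol\theta_i)$, so (C.2) applies to it. Consequently, all the differences

$$\langle|x_i|^2\rangle-\langle\mathcal E(\boldsymbol\theta_i)\rangle,\qquad\imath_S-\langle I_S(\boldsymbol\theta_i)\rangle\tag{C.3}$$

have mean square $O(T^{-1/2}+m^{-1})$.

The law of the sorted uniform support is at most $N^K/\binom NK\le K^K$ times the law of $(Q_1,\dots,Q_K)$. The same estimate thus holds for the actual code. Fix $T$ so large that, for large $m$, all the differences (C.3) have modulus at most $\eta/2$, except on an event of probability at most $\eta/2$.

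**Bad supports cause errors.** Outside that event, a support violating (9) exceeds the power limit. A support violating (10) for a set $S$ has $\imath_S\le\lambda_S$, where $\lambda_S=|S|R/K-\eta/2$.

We bound the probability that decoding is correct while $\imath_S\le\lambda_S$, following Verdú and Han [19]. When $\imath_S\le\lambda_S$, the channel density is at most

$$e^{m\lambda_S}\prod_iq_{S,\boldsymbol\theta_i}(y_i-x_i+x_{S,i}).$$

The product is a probability density in $\mathbf y$. It depends only on the indices with ranks outside $S$ and on the classes of the indices with ranks in $S$. These data divide the supports into at most $2^{TK}N^{K-|S|}$ groups. Within a group, the density is the same and the decoding regions are disjoint. The probability in question is therefore at most

$$\frac{e^{m\lambda_S}2^{TK}N^{K-|S|}}{\binom NK}\le K^K2^{TK}e^{m\lambda_S}N^{-|S|}.$$

This tends to zero, since $N^K\ge e^{m(R-o(1))}$. The fraction of supports violating (9), (10) or (11) is thus at most $\epsilon+\eta/2+o(1)$, which proves the first assertion.

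**Vanishing BLER.** Classes smaller than $2^{-T-1}N$ contain at most half of the columns. By (C.1), some class of size at least $2^{-T-1}N$ has average pairwise mutual information at most $2\ln2/T$, when $Q$ is uniform on that class.

The supports inside this class form a fraction of all supports that is bounded away from zero. If $\epsilon=0$, they form a sequence of codes with the same asymptotic rate and vanishing BLER. Repeat the argument for these codes, using a single class and the bound $2\ln2/T$. The required $T$ still depends only on $K$, $\mathbf a$ and $\eta$. Now $\theta_i(p)$ does not depend on $p$, and any support satisfying (9) and (10) gives the scalar biases. ∎

## References

[1] H. Ji, S. Park, and B. Shim, "Sparse vector coding for ultra reliable and low latency communications," *IEEE Trans. Wireless Commun.*, vol. 17, no. 10, pp. 6693–6706, 2018. arXiv:1710.10780.

[2] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 2541–2557, 2012.

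[3] Y. Takeishi, M. Kawakita, and J. Takeuchi, "Least squares superposition codes with Bernoulli dictionary are still reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] Y. Takeishi and J. Takeuchi, "An improved analysis of least squares superposition codes with Bernoulli dictionary," arXiv:1801.02930, 2018.

[5] Y. Takeishi and J. Takeuchi, "Sparse superposition codes with binomial dictionary are capacity-achieving with maximum likelihood decoding," arXiv:2504.14262, 2025.

[6] E. Abbe and A. Barron, "Polar coding schemes for the AWGN channel," in *Proc. IEEE ISIT*, pp. 194–198, 2011.

[7] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, no. 4, pp. 2479–2512, 2013.

[8] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

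[9] B. Klartag and S. Sodin, "Variations on the Berry–Esseen theorem," *Theory Probab. Appl.*, vol. 56, no. 3, 2012.

[10] X. Zhang, D. Zhang, B. Shim, G. Han, D. Zhang, and T. Sato, "Sparse superimposed coding for short-packet URLLC," *IEEE Internet Things J.*, vol. 9, no. 7, pp. 5275–5289, 2022.

[11] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[12] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[13] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[14] A. W. Kemp, "Characterizations of a discrete normal distribution," *J. Statist. Plann. Inference*, vol. 63, 1997.

[15] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

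[16] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[17] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[19] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.
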